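\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[noadjust]{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\phim}{\phi_{\mathrm{MMSE}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}

\title{Nearly Optimal Convergence Rates for Plug-and-Play Methods With MMSE Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play proximal gradient descent (PnP-PGD) with a minimum-mean-squared-error (MMSE) denoiser is known to reach a gradient norm of $\mathcal{O}(K^{-1/2})$ after $K$ denoiser calls. We show that, for every prior, the MMSE denoiser is locally a trace-class linear function of a known feature map. Most calls can therefore be replaced by affine combinations of earlier outputs, with a certified error. Under the same assumptions as the known result, this improves the rate to $K^{-1+\eta}$ for every $\eta>0$, with a constant that is polynomial in the dimension $n$ and the initial objective gap. For linear inverse problems, the constant does not depend on $n$. When $n$ and the gap are fixed, the same method converges at the rate $\exp(-cK^{1/(n+1)})$. We also prove that no algorithm, deterministic or randomized, attains the rate $K^{-1-\eta}$ with a polynomial constant.
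\end{abstract}

\section{Introduction}
This paper concerns \emph{linear inverse problems}, in which a signal $\overline{x}\in\R^n$ is to be estimated from measurements
\begin{equation}
y=A\overline{x}+\zeta,
\end{equation}
with a known matrix $A$ and Gaussian noise $\zeta$. The variational approach looks for a stationary point of
\begin{equation}
F(x)\coloneqq f(x)+\phi(x).
\end{equation}
Here $f$ is a data-fidelity term, usually $f(x)=\tfrac12\|Ax-y\|^2$, and $\phi$ is a regularizer.

\subsection{Proximal Gradient Descent}
When $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, a standard method is proximal gradient descent (PGD). With a unit step it reads $x_{k+1}=\prox_\phi(x_k-\nabla f(x_k))$, where $\prox_\phi(z)$ minimizes $\phi+\tfrac12\|\cdot-z\|^2$. In the nonconvex case, one shows that the squared step lengths are summable. The best of $K$ steps then has length $\mathcal{O}(K^{-1/2})$.

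\subsection{Plug-and-Play Methods}
Plug-and-play (PnP) methods~\cite{venkat} put a denoiser in the place of $\prox_\phi$. We consider the MMSE denoiser $\psi_\sigma(z)\coloneqq\E[X\mid Z=z]$, where $X\sim p_X$ and $Z$ is $X$ plus independent $\mathcal{N}(0,\sigma^2I)$ noise. The PnP-PGD iteration is
\begin{equation}\label{eq:pnp}
x_{k+1}=\psi_\sigma(x_k-\nabla f(x_k)).
\end{equation}
This is PGD for an implicit regularizer $\phim$~\cite{gribonval,machart}. Pritchard and Parhi~\cite{pp} proved that if $f$ is bounded below and $L<1$, then
\begin{equation}\label{eq:old}
\min_{1\le k\le K}\|\nabla F(x_k)\|=\mathcal{O}(K^{-1/2}).
\end{equation}

The denoiser is the only access to the prior and is typically the expensive part of \eqref{eq:pnp}. We therefore ask how small $\|\nabla F\|$ can be made with $K$ denoiser calls. The constant in \eqref{eq:old} is polynomial in the initial objective gap $\Delta$ (Definition~\ref{def:gap}), and we want a faster rate that keeps this property.

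\begin{table*}[t]
\centering
\caption{Guarantees on $\|\nabla F\|$ after $K$ calls to an MMSE denoiser. In every row $f$ is bounded below and $L$-smooth, with $L<1$ fixed. The number $\eta>0$ is arbitrary and fixed.}
\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Further assumptions}&\textbf{Convergence rate}&\textbf{Constants}\\
\midrule
Xu et al.~\cite{xu}&None&Asymptotic&---\\
Pritchard and Parhi~\cite{pp}&None&$K^{-1/2}$&Polynomial in $\Delta$\\
Hurault~\cite{annealed}, via finite length&Subanalytic $f$, compactly supported prior&$o(1/K)$&Not quantified\\
\textbf{This paper} (Corollary~\ref{cor:rate})&None&$K^{-1+\eta}$&Polynomial in $n$ and $\Delta$\\
\textbf{This paper} (Corollary~\ref{cor:rate})&Least-squares or uniformly analytic $f$&$K^{-1+\eta}$&Polynomial in $\Delta$\\
\textbf{This paper} (Corollary~\ref{cor:rate})&None&$\exp(-cK^{1/(n+1)})$&Depend only on $n$ and $\Delta$\\
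\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}
Xu et al.~\cite{xu} proved asymptotic convergence of \eqref{eq:pnp}. The rate \eqref{eq:old} comes from writing $\phim$ as an upper Moreau envelope~\cite{pp} and applying the weakly convex analysis of~\cite{hurault}. Later extensions to mismatched priors~\cite{mismatch} and annealed noise levels~\cite{annealed} have the same exponent. Under the Kurdyka--{\L}ojasiewicz property, the iterates also have finite length~\cite[Theorem~3.9]{annealed}. This gives a best-iterate rate of $\mathcal{O}(1/K)$, and even $o(1/K)$, on each fixed problem; see~\cite[Remark~4.3]{lpn} and~\cite{josz}. The constant is then the length of the trajectory, which can be exponential in $\Delta$ (Section~\ref{sec:example}). Table~\ref{tab} compares these results with ours.

For general smooth objectives, methods that use $p$ derivatives reach gradient norm $\eps$ in $\mathcal{O}(\eps^{-1-1/p})$ evaluations~\cite{birgin}. Derivatives can be replaced by finite differences, at a cost that grows with $n$~\cite{doikov}. Without dependence on $n$, deterministic first-order methods need $\Omega(\eps^{-8/5})$ evaluations however many derivatives are Lipschitz~\cite{carmon}, and $\Omega(\eps^{-5/3})$ under third-order smoothness~\cite{zhou}. A denoiser call is first-order information, so our dimension-free bound of $\eps^{-1-o(1)}$ has to use more than smoothness. It uses a trace bound. Spectral decay of Hessians has been exploited before, for instance in~\cite{liu}.

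Several of our tools are borrowed. Reusing past evaluations of a map goes back to Anderson mixing~\cite{anderson} and adaptive tabulation~\cite{pope}. Our test for calling the denoiser is a ridge version of the approximate linear dependence test of~\cite{engel}. We count calls with the determinant argument from kernel bandits~\cite{srinivas,vakili}. The lower bound combines a hidden path~\cite{vavasis,bubeck} with a hybrid argument in the style of~\cite{garg} and a divergence computation from adaptive sensing~\cite{arias}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A trace-class representation of the MMSE denoiser.} Theorem~\ref{thm:rep} writes $\psi_\sigma$ locally as a linear function of features that do not depend on the prior. The trace norm of this linear map is bounded in terms of $\sigma$ and $\Delta$ alone.
\item \textbf{Faster nonasymptotic convergence.} Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} show that PnP-PGD with a cache of past outputs attains the last three rates in Table~\ref{tab}.
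\item \textbf{Optimality of the exponent.} Theorem~\ref{thm:lower} shows that no algorithm attains an exponent above $1$ with a polynomial constant. For the unmodified iteration \eqref{eq:pnp}, the corresponding limit is $1/2$ (Section~\ref{sec:example}), so some change to the iteration is necessary.
\end{itemize}

\section{Preliminaries}
We keep the assumptions of~\cite{pp} throughout: $p_X$ is not supported on a hyperplane, and $f$ is bounded below and $L$-smooth with $L<1$. The letter $C$ denotes absolute constants unless stated otherwise. Let
\begin{equation}
V(z)\coloneqq-\sigma^2\log\E\, e^{-\|X-z\|^2/(2\sigma^2)}\ge0,
\end{equation}
which equals $-\sigma^2\log p_Z(z)$ up to a constant. The next theorem gathers known facts and fixes the additive constant in $\phim$.

\begin{theorem}[\cite{gribonval,machart,pp}]\label{thm:known}
We have $\nabla V(z)=z-\psi_\sigma(z)$ (Tweedie's formula) and $\nabla^2V\preceq I$. The denoiser is a smooth diffeomorphism onto an open set, and $\psi_\sigma=\prox_{\phim}$ for a function $\phim$ that is $+\infty$ off that set. At $x=\psi_\sigma(z)$, we have $\nabla\phim(x)=z-x$ and
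\begin{align}
\phim(x)&=V(z)-\tfrac12\|x-z\|^2\nonumber\\
&=\sup_{z'}\left\{V(z')-\tfrac12\|x-z'\|^2\right\}\ge0 .
\end{align}
\end{theorem}

From now on, $F=f+\phim$. Our iterates may leave the domain of $F$, so we track the forward--backward envelope~\cite{themelis},
\begin{equation}
G(x)\coloneqq f(x)-\tfrac12\|\nabla f(x)\|^2+V(x-\nabla f(x)).
\end{equation}
It is finite everywhere, and $G\le F$ by Theorem~\ref{thm:known}.

\begin{definition}[Initial gap]\label{def:gap}
Given $x_0\in\R^n$, let $\Delta\ge1$ be any number such that $G(x_0)-\inf f\le\sigma^2\Delta/2$.
\end{definition}

It suffices that $F(x_0)-\inf f\le\sigma^2\Delta/2$. Thus $\Delta$ measures the distance to the lower bound on $F$ used in~\cite{pp}. By Jensen's inequality, it also suffices that
\[
2(f(x_0)-\inf f)+\E\|X-x_0+\nabla f(x_0)\|^2\le\sigma^2\Delta .
\]
Replacing $X$, $x_0$, and $f$ by $X/\sigma$, $x_0/\sigma$, and $\sigma^{-2}f(\sigma\,\cdot)$ preserves $L$ and $\Delta$ and divides gradients by $\sigma$. \emph{We therefore take $\sigma=1$ in all proofs}, and write $\psi=\psi_1$.

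\begin{lemma}[Inexact descent]\label{lem:descent}
Let $x,x'\in\R^n$, $z=x-\nabla f(x)$, and $x^+=\psi_\sigma(z)$. Then
\begin{align}
V(z)&\le G(x)-\inf f,\label{eq:d1}\\
G(x')&\le G(x)-\tfrac{1-L}{2}\|x'-x\|^2\nonumber\\
&\qquad+2\|x'-x^+\|\,\|x'-x\|,\label{eq:d2}\\
F(x^+)&\le G(x)-\tfrac{1-L}{2}\|x^+-x\|^2,\label{eq:d3}\\
\|\nabla F(x^+)\|&\le2\|x^+-x\|.\label{eq:d4}
\end{align}
\end{lemma}
\begin{proof}
Smoothness gives $f(z)\le f(x)-\tfrac12\|\nabla f(x)\|^2$, which implies \eqref{eq:d1}. Let $W(a,b)\coloneqq f(a)+V(b)-\tfrac12\|a-b\|^2$, so that $G(x)=W(x,z)$. Smoothness also gives
\[
W(x',z)\le W(x,z)-\tfrac{1-L}{2}\|x'-x\|^2 .
\]
Taking $x'=x^+$ proves \eqref{eq:d3}. The function $W(x',\cdot)$ is concave, with gradient $x'-x^+$ at $z$. For $z'=x'-\nabla f(x')$, it follows that
\[
G(x')\le W(x',z)+\langle x'-x^+,z'-z\rangle .
\]
Since $\|z'-z\|\le2\|x'-x\|$, we obtain \eqref{eq:d2}. Finally, $\nabla F(x^+)=x-x^++\nabla f(x^+)-\nabla f(x)$, which gives \eqref{eq:d4}.
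\end{proof}

With $x'=x^+$, the lemma recovers \eqref{eq:old} with the explicit bound $2\sigma\sqrt{\Delta/((1-L)K)}$. Our dimension-free bounds apply to the following class of data-fidelity terms.

\begin{definition}[Uniform analyticity]
We call $f$ \emph{$r$-analytic} if, around every $x\in\R^n$, $\nabla f$ extends to a holomorphic $2$-Lipschitz map on the complex ball of radius $r$.
\end{definition}

Least squares with $\|A\|<1$ is $r$-analytic for every $r$. More generally, $\sum_i\varrho((Ax-y)_i)$ is $r$-analytic if $\|A\|<1$ and $\varrho$ is holomorphic with $|\varrho''|\le2$ on the strip $|\operatorname{Im}t|<r$.

We need two facts about a real Hilbert space $\mathcal{H}$. The first says that analytic maps are locally close to low-dimensional subspaces.

\begin{lemma}\label{lem:taylor}
Let $\Theta$ be a holomorphic map from the open unit ball of a norm $|\cdot|$ on $\mathbb{C}^D$ to the complexification of $\mathcal{H}$. Suppose $\Theta$ is real at real points and $\|\Theta\|\le2$. For every integer $p\ge1$, there is a subspace of $\mathcal{H}$ of dimension at most $\min\{(D+1)^{p-1},p^D\}$ that is within distance $4|w|^p$ of $\Theta(w)$ for all real $w$ with $|w|\le1/2$.
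\end{lemma}
\begin{proof}
Take the span of the Taylor coefficients at $0$ of degree less than $p$. Counting monomials bounds its dimension. By Cauchy's estimate on the complex line through $w$, the homogeneous part of degree $j$ has norm at most $2|w|^j$. Sum over $j\ge p$.
\end{proof}

For $\tau\in(0,1)$, define the \emph{residual} $\rho\ge0$ of $\varphi\in\mathcal{H}$ with respect to a finite list $(\varphi_i)$ by
\begin{equation}\label{eq:res}
\rho^2\coloneqq\min_\alpha\Big\{\Big\|\varphi-\sum_i\alpha_i\varphi_i\Big\|^2+\tau^2\|\alpha\|^2\Big\}.
\end{equation}
If $M$ is the Gram matrix of the list and $b_i=\langle\varphi_i,\varphi\rangle$, then the minimizer is $\alpha=(M+\tau^2I)^{-1}b$, and $\rho^2=\|\varphi\|^2-b^\top\alpha$. Removing vectors from the list cannot decrease $\rho$. The second fact is a form of the information-gain bound of~\cite{vakili}.

\begin{lemma}\label{lem:count}
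Let $\varphi_1,\dots,\varphi_N$ have norm at most $2$ and lie within distance $\tau/2$ of a subspace of dimension at most $m$, where $m\ge1$. If each has residual greater than $\tau$ with respect to its predecessors, then $N\le9m\log(5/\tau)$.
\end{lemma}
\begin{proof}
Let $M$ be the Gram matrix and $\rho_i$ the residuals. Taking Schur complements gives
\[
\det(I+M/\tau^2)=\prod_i(1+\rho_i^2/\tau^2)\ge2^N .
\]
Projecting onto the subspace and its complement splits $M$ into Gram matrices $M_1+M_2$, with $\operatorname{rank}M_1\le m$, $\tr M_1\le4N$, and $\tr M_2\le N\tau^2/4$. By concavity of $\log\det$,
\begin{align*}
N\log2&\le\log\det(I+M_1/\tau^2)+\tr M_2/\tau^2\\
&\le m\log\big(1+4N/(m\tau^2)\big)+N/4\\
&\le m\log(20/\tau^2)+N/5+N/4 .
\end{align*}
The last line uses $1+4t/\tau^2\le(20/\tau^2)e^{t/5}$ for $t\ge0$. The claim follows because $\log2-\tfrac15-\tfrac14>0.24$.
\end{proof}

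\section{Main Results}
We first establish the representation of the denoiser. We then use it to build and analyze the cache, and close with the lower bound.

\subsection{New Representation of the MMSE Denoiser}
Let $\mathcal{H}\coloneqq\bigoplus_{j\ge0}(\R^n)^{\otimes j}$ and, for $\|u\|<1$, let
\begin{equation}
\Phi(u)\coloneqq(1,u,u^{\otimes2},\dots)\in\mathcal{H}.
\end{equation}
For real arguments, $\langle\Phi(u),\Phi(u')\rangle=1/(1-\langle u,u'\rangle)$, so residuals of these features can be computed without forming them. The map $\Phi$ is holomorphic on the complex unit ball. On the complex ball of radius $1/2$ it is bounded by $2$. It is also $2$-Lipschitz there, since $\sum_{j\ge1}j^24^{1-j}<4$. We write $\|\cdot\|_*$ for the trace norm, the sum of the singular values.

\begin{theorem}\label{thm:rep}
Let $V(c)\le\sigma^2\Delta/2$ and $R\coloneqq\sigma/(4\sqrt\Delta)$. There is a linear map $\mathcal{T}:\mathcal{H}\to\R^n$ with $\|\mathcal{T}\|_*\le3\sigma\sqrt\Delta$ such that
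\begin{equation}
\psi_\sigma(c+Ru)=c+\mathcal{T}\Phi(u),\qquad\|u\|<1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $Y$ have the law of $X-c$ given $Z=c$. Bayes' rule gives $\E e^{\|Y\|^2/2}=e^{V(c)}$ and
\begin{equation}\label{eq:ratio}
\psi(c+Ru)-c=\frac{\E[Ye^{R\langle u,Y\rangle}]}{\E e^{R\langle u,Y\rangle}} .
\end{equation}
Put $t=\|Y\|/\sqrt\Delta$. Jensen's inequality gives $\E e^{t^2/2}\le e^{1/2}$, and hence $\E e^t\le e$. Since $R\|Y\|=t/4$ and $te^{t/4}\le\tfrac{4}{3e}e^t$, we obtain
\begin{equation}\label{eq:moments}
\E e^{R\|Y\|}\le e^{1/4}<\tfrac32,\qquad\E\big[\|Y\|e^{R\|Y\|}\big]\le\tfrac43\sqrt\Delta .
\end{equation}
Expand the reciprocal of the denominator of \eqref{eq:ratio} as a geometric series around $1$, and then expand each exponential. With independent copies $Y_0,Y_1,\dots$ of $Y$, the ratio becomes
\[
\sum_{m\ge0}(-1)^m\sum_{\substack{j_0\ge0\\ j_1,\dots,j_m\ge1}}\E\bigg[Y_0\prod_{i=0}^m\frac{R^{j_i}\langle Y_i,u\rangle^{j_i}}{j_i!}\bigg].
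\]
We have
\[
\prod_i\langle Y_i,u\rangle^{j_i}=\langle Y_0^{\otimes j_0}\otimes\dots\otimes Y_m^{\otimes j_m},\Phi(u)\rangle .
\]
Each integrand is thus a rank-one operator of norm $\|Y_0\|\prod_i(R\|Y_i\|)^{j_i}/j_i!$, applied to $\Phi(u)$. By \eqref{eq:moments}, the expectations of these norms sum to at most
\[
\tfrac43\sqrt\Delta\sum_{m\ge0}2^{-m}\le3\sqrt\Delta .
\]
This justifies the expansions and shows that the series of operators converges in trace norm. Its sum is $\mathcal{T}$.
\end{proof}

The map $\mathcal{T}$ is unknown to the algorithm. Even so, every approximate linear relation among features yields one among denoiser outputs.

\subsection{Proximal Gradient Descent Convergence Results}
Fix a target accuracy $\sigma\eps$, let $R$ be as in Theorem~\ref{thm:rep}, and put
\begin{equation}
\kappa\coloneqq\frac{\Delta^{3/2}}{(1-L)\eps},\qquad\tau\coloneqq\frac1{96\kappa}.
\end{equation}

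\begin{definition}[Cached PnP-PGD]\label{def:alg}
The method keeps a set of \emph{centers} in $\R^n$, initially empty. Each center $c$ has a list of pairs $(u^i,\psi_\sigma(c+Ru^i))$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Set $z_k=x_k-\nabla f(x_k)$.
\item If no center is active, or if the active center is farther than $R/4$ from $z_k$, switch to a center within $R/8$ of $z_k$. If there is none, create the center $z_k$ with an empty list and switch to it. Call the active center $c$, and set $u_k=(z_k-c)/R$.
\item Compute the residual $\rho$ and the weights $\alpha$ in \eqref{eq:res} for $\Phi(u_k)$, with respect to the features $\Phi(u^i)$ in the list of $c$. If $\rho\le\tau$, set
\begin{equation}\label{eq:mix}
x_{k+1}=c+\sum_i\alpha_i\big(\psi_\sigma(c+Ru^i)-c\big).
\end{equation}
Otherwise call the denoiser, set $x_{k+1}=\psi_\sigma(z_k)$, and append $(u_k,x_{k+1})$ to the list.
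\item If $\|x_{k+1}-x_k\|\le\sigma\eps/4$, call the denoiser, return $\hat x=\psi_\sigma(z_k)$, and stop.
\end{enumerate}
\end{definition}

\begin{theorem}[Convergence of cached PnP-PGD]\label{thm:main}
Let $\kappa\ge2$. The method stops at an index $k_*\le32\Delta/((1-L)\eps^2)$, and
\[
F(\hat x)\le G(x_0)\le F(x_0),\qquad\|\nabla F(\hat x)\|\le\sigma\eps .
\]
The number $N$ of denoiser calls obeys the following bounds.
\begin{enumerate}
\item[(i)] For every integer $p\ge1$, with $D=n+1$,
\begin{equation}\label{eq:calls}
N\le C\,D^{p-1}\kappa^{1+1/p}\log\kappa .
\end{equation}
\item[(ii)] If $f$ is $(\sigma/\sqrt\Delta)$-analytic, and in particular if it is a least-squares term, then \eqref{eq:calls} also holds with $D=C\Delta\log\kappa$.
\item[(iii)] $N\le C_{n,\Delta}(\log\kappa)^{n+1}$, where $C_{n,\Delta}$ depends only on $n$ and $\Delta$.
\end{enumerate}
\end{theorem}

The integer $p$ appears only in the analysis, so one run satisfies all of these bounds at once.

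\begin{proof}
\emph{Step 1: Descent.} We show by induction that $G(x_k)\le G(x_0)$ as long as the method runs. Suppose this holds up to index $k$. Every center is some $z_j$ with $j\le k$, so $V(c)\le\Delta/2$ by \eqref{eq:d1}. By Theorem~\ref{thm:rep}, both branches of the third instruction give
\begin{equation}\label{eq:inexact}
x_{k+1}=c+\mathcal{T}\big(\Phi(u_k)+\xi_k\big),\qquad\|\xi_k\|\le\tau .
\end{equation}
Hence $\|x_{k+1}-\psi(z_k)\|\le3\sqrt\Delta\,\tau\le(1-L)\eps/32$. If the method does not stop at $k$, then $\|x_{k+1}-x_k\|>\eps/4$, and \eqref{eq:d2} yields
\[
G(x_{k+1})\le G(x_k)-\tfrac{1-L}{4}\|x_{k+1}-x_k\|^2 .
\]
This completes the induction. Since $G\ge\inf f$ by \eqref{eq:d1}, the squared steps before stopping sum to at most $2\Delta/(1-L)$. Each of these steps is longer than $\eps/4$. We obtain the bound on $k_*$ and
\begin{equation}\label{eq:length}
\sum_{k<k_*}\|x_{k+1}-x_k\|\le\frac{8\Delta}{(1-L)\eps}=32\kappa R .
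\end{equation}
At the last index, $\|\hat x-x_{k_*}\|\le\eps/4+\eps/32$. The claims about $\hat x$ now follow from \eqref{eq:d3} and \eqref{eq:d4}.

\emph{Step 2: Blocks.} Fix $p$ and let $h\coloneqq\tau^{1/p}/1000$. Split $\{0,\dots,k_*\}$ into blocks of consecutive indices as follows. If the current block began at $k_0$, a new one begins at the first $k$ at which the center changes or $\|x_k-x_{k_0}\|>hR$. Between two changes of center, $z_k$ moves by more than $R/8$, so $x_k$ moves by more than $R/16$. By \eqref{eq:length}, the number of blocks is at most
\begin{equation}\label{eq:blocks}
1+512\kappa+32\kappa/h\le C\kappa^{1+1/p}.
\end{equation}
In any subsequence of a center's list, each feature has residual greater than $\tau$ with respect to its predecessors. To count calls with Lemma~\ref{lem:count}, it is therefore enough to find a subspace close to their features.

\emph{Step 3: Proof of (i).} Consider a block that begins at $k_0$, and apply Lemma~\ref{lem:taylor} to $\Theta(w)=\Phi(u_{k_0}+w/4)$ with the Euclidean norm. Within the block, $\|u_k-u_{k_0}\|\le2h$. Hence all its features are within $4(8h)^p\le\tau/2$ of a subspace of dimension at most $(n+1)^{p-1}$. The block adds at most $9(n+1)^{p-1}\log(5/\tau)$ entries to the list. Multiplying by \eqref{eq:blocks} and adding the final call proves (i).

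\emph{Step 4: Proof of (ii).} We show that, within a block, each iterate is nearly an analytic function of $\mathcal{O}(\Delta\log\kappa)$ real numbers. Write $\bar x=x_{k_0}$ and $v_k=(x_k-\bar x)/R$, so that $\|v_k\|\le h$ in the block. Define
\[
\Xi(v)\coloneqq\Phi\Big(\frac{\bar x+Rv-\nabla f(\bar x+Rv)-c}{R}\Big).
\]
For complex $v$ with $\|v\|\le1/12$, the argument of $\Phi$ is $3$-Lipschitz in $v$ and has norm at most $1/2$. On this ball $\Xi$ is holomorphic, bounded by $2$, and $6$-Lipschitz. Moreover, $\Xi(v_k)=\Phi(u_k)$.

The operator $\mathcal{T}/R$ has trace norm at most $12\Delta$. Its singular value decomposition splits it as $\mathcal{S}_1+\mathcal{S}_2$, where $\operatorname{rank}\mathcal{S}_1\le C\Delta$ and $\|\mathcal{S}_2\|\le1/2000$. The map $\mathcal{R}(v)\coloneqq\mathcal{S}_2(\Xi(v)-\Xi(0))$ is $\tfrac12$-Lipschitz and vanishes at $0$. Let $\mathcal{U}\subset\R^n$ be spanned by the range of $\mathcal{S}_1$ and the vector $(c-\bar x)/R+\mathcal{S}_2\Xi(0)$. When $k$ and $k+1$ lie in the block, \eqref{eq:inexact} becomes
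\begin{equation}\label{eq:rec}
v_{k+1}=w_{k+1}+\mathcal{R}(v_k)+\mathcal{S}_2\xi_k,\qquad w_{k+1}\in\mathcal{U}.
\end{equation}
Since $\|\mathcal{S}_2\xi_k\|\le\tau/2000\le h/2$, this identity implies $\|w_{k+1}\|\le2h$.

Let $t\coloneqq\lceil\log_2(1/\tau)\rceil$. For $\omega=(\omega_1,\dots,\omega_t)$ in the complexification of $\mathcal{U}^t$, put $|\omega|\coloneqq24\max_i\|\omega_i\|$ and define
\[
y_0=0,\qquad y_i=\omega_i+\mathcal{R}(y_{i-1}),\qquad\Gamma(\omega)\coloneqq y_t .
\]
If $|\omega|<1$, then $\|y_i\|<1/12$ for all $i$, by induction. Thus $\Xi\circ\Gamma$ satisfies the hypotheses of Lemma~\ref{lem:taylor} in $t\dim\mathcal{U}\le C\Delta\log\kappa$ variables.

Take $k\ge k_0+t$ in the block and $\omega=(w_{k-t+1},\dots,w_k)$. Comparing the recursion for $y_i$ with \eqref{eq:rec} gives
\[
\|v_k-\Gamma(\omega)\|\le2^{-t}h+2\cdot\frac{\tau}{2000}\le\frac{\tau}{500},
\]
so $\|\Phi(u_k)-\Xi(\Gamma(\omega))\|\le\tau/4$. Also $|\omega|\le48h$ and $4(48h)^p\le\tau/4$. Hence all features of the block, except possibly the first $t$, are within $\tau/2$ of one subspace of dimension at most $(C\Delta\log\kappa)^{p-1}$. The block adds at most
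\[
t+9(C\Delta\log\kappa)^{p-1}\log(5/\tau)
\]
entries. Multiplying by \eqref{eq:blocks} proves (ii).

\emph{Step 5: Proof of (iii).} Now take $p=\lceil\log_2(8/\tau)\rceil$. Cover the ball $\|u\|\le1/4$ by at most $5^n$ balls of radius $1/8$, centered at points $\bar u$ of that ball. Apply Lemma~\ref{lem:taylor} to each map $w\mapsto\Phi(\bar u+w/4)$. Together with Lemma~\ref{lem:count}, this shows that each list has at most $5^n\cdot9p^n\log(5/\tau)$ entries.

Each center satisfies $\E e^{-\|X-c\|^2/2}\ge e^{-\Delta/2}$. The number of centers is therefore at most
\[
e^{\Delta/2}\sup_x\sum_ce^{-\|x-c\|^2/2}.
\]
The centers are $R/8$-separated, so a ball of radius $j$ contains at most $(1+16j/R)^n$ of them. The supremum is thus bounded in terms of $n$ and $\Delta$, which proves (iii).
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\eta\in(0,1)$ and $K\ge1$. Put $d=n+1$ in general, and $d=\min\{n+1,\Delta\}$ if $f$ is $(\sigma/\sqrt\Delta)$-analytic. With at most $K$ denoiser calls, one obtains $\hat x$ with $F(\hat x)\le F(x_0)$ and
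\begin{equation}
\|\nabla F(\hat x)\|\le\frac{4\sigma\Delta^{3/2}}{1-L}\min\left\{\frac{C_\eta d^{1/\eta}}{K^{1-\eta}},\ e^{-c_0K^{1/(n+1)}}\right\}.
\end{equation}
Here $C_\eta$ depends only on $\eta$, and $c_0>0$ only on $n$ and $\Delta$.
\end{corollary}
\begin{proof}
Take $p=\lceil1/\eta\rceil$. Then $p-1<1/\eta$ and $1+1/p<1/(1-\eta)$. Absorbing the logarithms in \eqref{eq:calls} gives $N\le C_\eta d^{1/\eta}\kappa^{1/(1-\eta)}$ for some $C_\eta\ge1$. Choose $\eps$ so that
\[
\kappa=\max\Big\{\Big(\frac{K}{C_\eta d^{1/\eta}}\Big)^{1-\eta},\ e^{(K/C_{n,\Delta})^{1/(n+1)}}\Big\}.
\]
If $\kappa\ge2$, Theorem~\ref{thm:main} gives $N\le K$ and the claim. Otherwise return $\hat x=\psi(z_0)$. By \eqref{eq:d3} and \eqref{eq:d4}, $\|\nabla F(\hat x)\|\le2\sqrt{\Delta/(1-L)}\le4\Delta^{3/2}/((1-L)\kappa)$.
\end{proof}

\begin{remark}
Choosing $p=\lceil\sqrt{\log\kappa/\log D}\rceil$ in \eqref{eq:calls} gives
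\[
N\le C\kappa\,e^{2\sqrt{\log D\log\kappa}}\log\kappa .
\]
We also have $N\le k_*+2$, so the guarantee is never worse than that of~\cite{pp}, up to an absolute constant.
\end{remark}

\begin{remark}
For least squares, $\nabla f$ is affine and \eqref{eq:mix} is an affine combination. It is enough to evaluate $\nabla f$ at $x_0$, at the centers, and at the stored outputs. Every new center triggers a call, so $A$ and $A^\top$ are each applied at most $2N+1$ times. For linear inverse problems, the improvement thus covers both operations in \eqref{eq:pnp}. For general $f$, one gradient is evaluated per iteration. In both cases the bounds do not count the linear algebra in \eqref{eq:res}, which takes polynomially many arithmetic operations in $n$ and $N$ per iteration.
\end{remark}

\subsection{Optimality of the Exponent}
An \emph{algorithm} here may evaluate the exact denoiser at any $K$ points, chosen adaptively and possibly at random. It may then return any $\hat x\in\R^n$. We set $\|\nabla F(\hat x)\|=\infty$ off the domain of $F$.

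\begin{theorem}\label{thm:lower}
Let $\sigma=1$, $f=0$, and $x_0=0$. For every $\eta>0$ there are $n$, $C_\eta$, and $K_\eta$ with the following property. For every $K\ge K_\eta$ and every algorithm that makes $K$ calls, there is a prior with a positive density on $\R^n$ such that $\Delta=C_\eta\log K$ satisfies Definition~\ref{def:gap} and
\[
\|\nabla F(\hat x)\|>K^{-1-\eta}
\]
with probability at least $1/2$.
\end{theorem}

The choice $f=0$ is least squares with $A=0$. Hence, even for least squares, no bound of the form $\operatorname{poly}(n,\Delta)K^{-a}$ with $a>1$ is possible.

The proof places all nearly stationary points at the end of a long random channel. The difficulty is that the denoiser is analytic, so one exact value could reveal the whole channel. We prevent this by adding faint random copies of all possible channel pieces to the prior.

\begin{proof}
Fix an integer $q>2/\eta$, and set
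\begin{gather*}
n=8(q+3)+1,\qquad\lambda=\lceil K^{1/q}\rceil,\\
\ell=60n\lambda,\qquad T=K+1,\qquad S=T\ell .
\end{gather*}
In this proof constants may depend on $q$, and limits are taken as $K\to\infty$. Note that $S\le C\lambda^{q+1}$. Write points as $w=(s,v)\in\R\times\R^{n-1}$, and let $\langle v\rangle\coloneqq\sqrt{1+\|v\|^2}$. Let $\Lambda\coloneqq\{0,10,\dots,10(\lambda-1)\}^{n-1}$, a grid with $M\coloneqq\lambda^{n-1}$ points.

\emph{Step 1: The channel.} Fix three smooth functions:
\begin{itemize}
\item $\beta:\R\to[0,1]$ equals $0$ on $(-\infty,\tfrac14]$ and $1$ on $[\tfrac34,\infty)$, and $0\le\beta'\le3$.
\item $\chi:\R^{n-1}\to[0,1]$ is radial, equals $1$ for $\|v\|\le1$ and $0$ for $\|v\|\ge2$, and has a negative radial derivative in between.
\item $b_0:\R\to[1,\infty)$ is nondecreasing, with $b_0'=4$ on $[-1,1]$ and $b_0'=0$ off $[-2,2]$.
\end{itemize}
Let $a_0=0$, and let $a_1,\dots,a_T$ be independent and uniform on $\Lambda$. On the $j$th \emph{slab} $(j-1)\ell\le s<j\ell$, $1\le j\le T$, put
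\[
\gamma(s)\coloneqq a_{j-1}+\beta(s/\ell-j+1)(a_j-a_{j-1}).
\]
Extend $\gamma$ by $0$ for $s<0$ and by $a_T$ for $s\ge S$. Then $\gamma$ is smooth and $\|\gamma'\|\le1/2$. With $b(s)\coloneqq b_0(s/S)(1-\beta(s-S+1))$, define
\begin{equation}\label{eq:U}
U(s,v)\coloneqq\frac{\langle s\rangle+\langle v\rangle}{S}-b(s)\chi(v-\gamma(s)).
\end{equation}
Each derivative of $U$ of positive order is bounded uniformly in $K$ and in the $a_j$. We claim that, for large $K$,
\begin{equation}\label{eq:slope}
\|\nabla U(s,v)\|\ge\frac1{12S}\quad\text{whenever }\|v-a_T\|>2 .
\end{equation}
If $s\ge S-1$, then $\gamma(s)=a_T$, so the last term of \eqref{eq:U} vanishes near $(s,v)$ and $\partial_sU\ge0.7/S$. If $s<S-1$, the derivative of $U$ in the direction $(1,\gamma'(s))$ is $\delta/S$, where
\[
\delta=\frac{s}{\langle s\rangle}+\frac{v^\top\gamma'(s)}{\langle v\rangle}-b_0'(s/S)\,\chi(v-\gamma(s)).
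\]
This direction has norm less than $1.2$, so $|\delta|\ge0.1$ implies \eqref{eq:slope}. There are three cases.
\begin{itemize}
\item If $s\le-1$, then $\gamma'=0$ and $\delta\le-0.7$.
\item If $|s|\le1$, then $\gamma=\gamma'=0$. For $\|v\|\le1$ we have $\delta\le-3$. For $\|v\|>1$, the radial derivative of $U$ in $v$ is at least $0.7/S$.
\item If $1\le s<S-1$, the first two terms of $\delta$ sum to a number in $[0.2,1.5]$. Thus $|\delta|\ge0.1$ unless $\tfrac1{40}\le\chi\le\tfrac12$. In that range $\|\nabla\chi\|$ is at least a constant $c_1>0$, and $\|\nabla_vU\|\ge c_1-1/S$.
\end{itemize}
This proves \eqref{eq:slope}.

\emph{Step 2: Deconvolution.} Let $\mathcal{L}$ be the Laplacian and $t_0=1/(2\lambda^2)$. Then $H\coloneqq e^{t_0\mathcal{L}}$ is convolution with $\mathcal{N}(0,\lambda^{-2}I)$. Define
\[
g_a\coloneqq\sum_{i=0}^{q}\frac{(-t_0\mathcal{L})^i}{i!}e^{-U}.
\]
Differentiating $e^{t\mathcal{L}}\sum_{i\le q}(-t\mathcal{L})^ie^{-U}/i!$ in $t$ gives a telescoping sum, and so
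\[
Hg_a-e^{-U}=\int_0^{t_0}\frac{(-t)^q}{q!}\,e^{t\mathcal{L}}\mathcal{L}^{q+1}e^{-U}\,dt .
\]
The derivatives of $e^{-U}$ up to order $2q+3$ are bounded by $Ce^{-U}$. Since $U$ is Lipschitz, we also have $e^{t\mathcal{L}}e^{-U}\le Ce^{-U}$ for $0\le t\le1$. It follows that $g_a=(1+\mathcal{O}(\lambda^{-2}))e^{-U}$ and
\begin{equation}\label{eq:deconv}
|Hg_a-e^{-U}|+\|\nabla(Hg_a-e^{-U})\|\le C\lambda^{-2q-2}e^{-U}.
\end{equation}

\emph{Step 3: The random prior.} On the $j$th slab, $g_a$ depends only on $\omega_j\coloneqq(j,a_{j-1},a_j)$. Off the slabs, it does not depend on the $a_j$. Let $\Omega\coloneqq\{1,\dots,T\}\times\Lambda^2$. For $\omega=(j,a,a')\in\Omega$, let $h_\omega$ be the change in $g_a$ on the $j$th slab caused by the last term of \eqref{eq:U}, when $\gamma$ runs from $a$ to $a'$ there. Set $h_\omega=0$ off that slab. Then
\[
g_a=g_*+\sum_{j=1}^Th_{\omega_j}
\]
for a deterministic function $g_*$. Each $h_\omega$ is bounded by $C$, is $C$-Lipschitz on its slab, and vanishes outside its tube $\|v-\gamma(s)\|\le2$.

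Let $\xi$ be a standard Gaussian vector in $\R^\Omega$, independent of the $a_j$, and let $\nu\coloneqq M^{-3/4}$. Define
\[
g\coloneqq g_a+E,\qquad E\coloneqq\nu\sum_{\omega\in\Omega}\xi_\omega h_\omega .
\]
Each point lies in at most $M$ tubes. Indeed, $\gamma(s)$ is a convex combination of $a$ and $a'$, and one of the two has weight at least $1/2$. Given the other, it is confined to a ball of radius $4$, which contains at most one grid point. Thus $E(w)$ is a centered Gaussian variable with variance at most $CM^{-1/2}$, and
\[
\mathbb{P}\big(|E(w)|>M^{-1/8}\big)\le2e^{-M^{1/4}/C}.
\]
With probability $1-o(1)$, all $|\xi_\omega|\le M$. In that case $E$ is Lipschitz on each slab, with a constant polynomial in $\lambda$. Its support lies in a fixed box with sides polynomial in $\lambda$. A union bound over a net of polynomial size shows that
\begin{equation}\label{eq:good}
\sup_w|E(w)|\le2M^{-1/8}=2\lambda^{-q-3}
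\end{equation}
with probability $1-o(1)$.

Assume \eqref{eq:good}. Since $U\le C$ on the support of $E$, we have $|E|\le C\lambda^{-q-3}e^{-U}$ everywhere. Hence $g$ is positive and integrable. Differentiating the Gaussian kernel also gives
\[
|HE|+\|\nabla HE\|\le C\lambda^{-q-2}e^{-U}.
\]
Choose the prior so that $X/\lambda$ has density proportional to $g$. Then
\begin{equation}\label{eq:Vg}
e^{-V(\lambda w)}=(2\pi)^{n/2}\lambda^{-n}\,Hg(w)\Big/\!\int g .
\end{equation}
Since $\int g\le CS^n$ and $Hg(0)\ge1/C$, we get $G(0)=V(0)\le C\log K$. This is the required bound on $\Delta$.

By \eqref{eq:deconv} and \eqref{eq:Vg}, $\lambda\nabla V(\lambda w)=\nabla U(w)+\mathcal{O}(\lambda^{-q-2})$ uniformly in $w$, and this error is $o(1/S)$. For large $K$, \eqref{eq:slope} therefore gives
\[
\|\nabla V(\lambda w)\|\ge\frac1{13\lambda S}>K^{-1-\eta}\quad\text{if }\|v-a_T\|>2 .
\]
If $\hat x=\psi(z)$, then $\nabla F(\hat x)=z-\hat x=\nabla V(z)$. Writing $\hat x=\lambda(\hat s,\hat v)$, we conclude that
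\begin{equation}\label{eq:success}
\|\nabla F(\hat x)\|\le K^{-1-\eta}\quad\Longrightarrow\quad\|\hat v-a_T\|\le3 .
\end{equation}

\emph{Step 4: The end of the channel stays hidden.} Fix the internal randomness of the algorithm. Let $(e_\omega)$ be the standard basis of $\R^\Omega$, and put $\theta\coloneqq\sum_je_{\omega_j}+\nu\xi$, so that $g=g_*+\sum_\omega\theta_\omega h_\omega$. The value $\psi(\lambda w)$ is determined by $Hg(w)$ and $\nabla Hg(w)$, which are $n+1$ known affine functions of $\theta$. We may thus regard the algorithm as making $K$ rounds of $n+1$ linear measurements of $\theta$. We extend it in any measurable way to answers that do not come from a prior.

By Gram--Schmidt, adding vectors when some are redundant, we may assume that all $K(n+1)$ measurement vectors are orthonormal. Let $Q_i$ be the matrix whose columns are the vectors of round $i$. It is a function of the earlier answers. By rotation invariance of $\xi$, the answer in round $i$ is
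\[
Q_i^\top\sum_{j=1}^Te_{\omega_j}+\nu\zeta_i,
\]
where $\zeta_i$ is standard Gaussian and independent of the $a_j$ and of the earlier answers. Let $P$ be the joint law of the $a_j$ and the answers. Let $P_0$ be the law obtained when the sum in round $i$ is restricted to $j\le i$.

Under $P_0$, the matrix $Q_i$ is independent of $(a_i,\dots,a_T)$. For $j>i$, the index $\omega_j$ is therefore uniform on $M^2$ values and independent of $Q_i$. This gives $\E_{P_0}\|Q_i^\top e_{\omega_j}\|^2\le(n+1)/M^2$. By the chain rule for relative entropy and the Cauchy--Schwarz inequality,
\begin{align*}
\mathrm{KL}(P_0\|P)&=\frac1{2\nu^2}\sum_{i=1}^K\E_{P_0}\Big\|Q_i^\top\sum_{j>i}e_{\omega_j}\Big\|^2\\
&\le\frac{(n+1)KT^2}{2\sqrt M}\le C\lambda^{-q-12}.
\end{align*}
Under $P_0$, the output is independent of $a_T$, so $P_0(\|\hat v-a_T\|\le3)\le1/M$. Pinsker's inequality then gives $P(\|\hat v-a_T\|\le3)=o(1)$, uniformly over algorithms.

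Now average over the internal randomness. Since \eqref{eq:good} has probability $1-o(1)$, some realization of the prior satisfies \eqref{eq:good} and has $\|\hat v-a_T\|\le3$ with probability at most $1/2$. By \eqref{eq:success}, this prior proves the theorem.
\end{proof}

\section{A One-Dimensional Example}\label{sec:example}
A Gaussian prior shows that the unmodified iteration \eqref{eq:pnp} cannot match Corollary~\ref{cor:rate}. Fix $K$, and take $n=1$, $\sigma=1$, $f=0$, $p_X=\mathcal{N}(0,K)$, and $x_0=\sqrt K$. Then
\[
\psi(z)=\frac{Kz}{K+1},\qquad V(z)=\frac{\log(K+1)}{2}+\frac{z^2}{2(K+1)},
\]
so we may take $\Delta=1+\log(K+1)$. The iterates of \eqref{eq:pnp} are $x_k=(1+1/K)^{-k}\sqrt K$, and $\nabla F(x_k)=x_k/K$. Hence
\begin{equation}
\min_{1\le k\le K}|\nabla F(x_k)|\ge\frac{1}{e\sqrt K}.
\end{equation}
Any bound for \eqref{eq:pnp} with an exponent above $1/2$ must therefore have a constant exponential in $\Delta$. On the same problem, Corollary~\ref{cor:rate} gives a gradient norm of $K^{-1+o(1)}$ with $K$ calls.

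\section{Conclusion}
Reusing earlier denoiser outputs improves the rate of~\cite{pp} from $K^{-1/2}$ to $K^{-1+\eta}$ under the same assumptions. The constant is polynomial, and for linear inverse problems it depends on the problem only through $\sigma$, $L$, and $\Delta$. By Theorem~\ref{thm:lower}, the exponent $1$ cannot be exceeded with such constants.

These results concern the number of calls to an exact MMSE denoiser, and the method needs an upper bound on $\Delta$, which can be large for images. We have not tested the method with learned denoisers and make no claim about its running time in practice. Two questions remain open: whether the factor $K^\eta$ can be reduced to a power of $\log K$, and what the best dimension-free exponent is when $f$ is only $L$-smooth.

\begin{thebibliography}{99}
\bibitem{anderson} D. G. Anderson, ``Iterative procedures for nonlinear integral equations,'' \emph{J. ACM}, 1965.
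\bibitem{arias} E. Arias-Castro, E. J. Cand\`es, and M. A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{birgin} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'inez, S. A. Santos, and Ph. L. Toint, ``Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models,'' \emph{Math. Program.}, 2017.
\bibitem{bubeck} S. Bubeck and D. Mikulincer, ``How to trap a gradient flow,'' in \emph{Proc. COLT}, 2020.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points II: First-order methods,'' \emph{Math. Program.}, 2021.
\bibitem{doikov} N. Doikov and G. N. Grapiglia, ``First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians,'' arXiv preprint, 2023.
\bibitem{engel} Y. Engel, S. Mannor, and R. Meir, ``The kernel recursive least-squares algorithm,'' \emph{IEEE Trans. Signal Process.}, 2004.
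\bibitem{garg} A. Garg, R. Kothari, P. Netrapalli, and S. Sherif, ``No quantum speedup over gradient descent for non-smooth convex optimization,'' in \emph{Proc. ITCS}, 2021.
\bibitem{gribonval} R. Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Trans. Signal Process.}, 2011.
\bibitem{machart} R. Gribonval and P. Machart, ``Reconciling `priors' \& `priors' without prejudice?'' in \emph{Proc. NeurIPS}, 2013.
\bibitem{annealed} S. Hurault, ``Convergent plug-and-play image restoration with annealed noise levels,'' arXiv:2609.32393, 2026.
\bibitem{hurault} S. Hurault, A. Chambolle, A. Leclaire, and N. Papadakis, ``Convergent plug-and-play with proximal denoiser and unconstrained regularization parameter,'' arXiv:2311.01216, 2023.
\bibitem{josz} C. Josz, ``Global convergence of the gradient method for functions definable in o-minimal structures,'' arXiv:2303.03534, 2023.
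\bibitem{liu} Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, ``Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization,'' arXiv preprint, 2023.
\bibitem{pope} S. B. Pope, ``Computationally efficient implementation of combustion chemistry using in situ adaptive tabulation,'' \emph{Combust. Theory Model.}, 1997.
\bibitem{pp} H. Pritchard and R. Parhi, ``Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers,'' arXiv:2510.27211, 2025.
\bibitem{lpn} H. Pritchard and R. Parhi, ``Plug-and-play methods provably converge even with improperly trained denoisers: Convergence by architectural design,'' arXiv:2609.33087, 2026.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, and M. Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{Proc. ICML}, 2010.
\bibitem{themelis} A. Themelis, L. Stella, and P. Patrinos, ``Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms,'' \emph{SIAM J. Optim.}, 2018.
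\bibitem{vakili} S. Vakili, K. Khezeli, and V. Picheny, ``On information gain and regret bounds in Gaussian process bandits,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{vavasis} S. A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, 1993.
\bibitem{venkat} S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.
\bibitem{mismatch} G. Xu, J. Li, and J. Tang, ``A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch,'' arXiv:2601.09831, 2026.
\bibitem{xu} X. Xu, Y. Sun, J. Liu, B. Wohlberg, and U. S. Kamilov, ``Provable convergence of plug-and-play priors with MMSE denoisers,'' \emph{IEEE Signal Process. Lett.}, 2020.
\bibitem{zhou} D. Zhou, ``Sharp first-order lower bounds for higher-order smooth nonconvex optimization,'' arXiv:2606.05438, 2026.
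\end{thebibliography}
\end{document}
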